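\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Gs}{\mathcal{G}}

\title{\LARGE \bf
On Input Generators for the Continuous-Time Willems' Lemma\\ and the Topology of Projective Spaces
}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}

This paper asks how many modes an input needs in order to satisfy the continuous-time excitation condition of Lopez and M\"uller, with Hankel depth $L\geq 2$, for every controllable system with $n$ states and $m$ inputs that meets their sampling assumption. The input comes from a linear signal generator, and the design must tolerate small errors in the generator. In discrete time, the least generator order is $m(L+n)$. It is shown that continuous time requires at least $g$ further modes, where $g$ is a topological invariant of the real projective space of dimension $n$, and that $n$ further modes always suffice. A construction then attains the lower bound for every $n$ and $L$, provided that $m$ is sufficiently large. In particular, for $L=2$, $n\neq 1,3,7$ and infinitely many $m$, the number of further modes equals the least codimension of a Euclidean immersion of that projective space.

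\end{abstract}

\section{INTRODUCTION}

Willems' lemma \cite{Willems2005} guarantees that an input which is persistently exciting of order $L+n$ produces an input-state data matrix of depth $L$ with full row rank in every controllable discrete-time (DT) system of order $n$. Much of data-based control rests on this fact \cite{Markovsky2021}, and the condition on the input is also necessary \cite{Shakouri2025}. For an $m$-dimensional input built from exponentials, polynomials and sinusoids, it gives a counting rule: $m(L+n)$ modes are needed, and this many are enough. Similar rules on the number of spectral lines are classical in adaptive control \cite{Boyd1986}.

Lopez and M\"uller \cite{Lopez2022} obtained a continuous-time (CT) version of the lemma by arranging time-shifts of the data in time-varying Hankel matrices. They defined a rank condition for every depth $L$, and used the case $L=1$ to represent trajectories. They also proved that piecewise constant inputs enforce the condition at every depth, with the same requirements as in discrete time. The design of other inputs was left open.

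Much of the later work stacks derivatives of the signals instead of shifts \cite{Rapisarda2023,Lopez2024,Schmitz2024}. This includes the study of single-input signal generators in \cite{Yang2026}, which is closest to our choice of inputs. The experiments in \cite{Wang2025} are piecewise constant, and the excitation condition in \cite{Engeln2026} excludes finite sums of exponentials. To our knowledge, the number of modes needed for the condition of \cite{Lopez2022} at depth $L\geq2$ has not been determined.

We show that the DT counting rule fails for this condition, and that the obstruction is topological. Let $r^\star$ be the least order of a linear signal generator that enforces the condition for all systems admitted in \cite{Lopez2022}, and still does so after small changes of its parameters. For $L\geq2$ we prove
\begin{equation}
	g\big(n,m(L-1)\big)\;\leq\; r^\star-m(L+n)\;\leq\; n .
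	\label{intro}
\end{equation}
Here, $g(n,\ell)$ is the least $e$ for which there is a continuous odd map from the $n$-sphere to the $(\ell+e)\times\ell$ matrices of full column rank. Our main construction shows that, for fixed $n$ and $L$, \emph{the left inequality is an equality for all sufficiently large $m$}. For example, let $n=4$, $L=2$ and let $m$ be large. The number of further modes is then $4,4,4,4,3,2,1,0$ for $m\equiv1,\ldots,8$ modulo $8$. Computing $r^\star$ in general includes the immersion problem for real projective spaces.

The facts about $g$ that we use are classical \cite{Stiefel1941,Hopf1941,Adams1962,Atiyah1962,Hirsch1959}. Topological arguments have a long history in pole placement \cite{Brockett1981}, and immersions of projective spaces are known to govern a motion planning problem \cite{Farber2003}. Our contribution is the link with persistence of excitation, and in particular the converse result that turns an arbitrary odd map into an input signal.

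Section \ref{secprel} states the problem and the required background. Section \ref{secmain} contains the bounds and the construction. Consequences and limitations are discussed in Section \ref{secdisc}, and Section \ref{secconc} concludes the paper.

\section{PRELIMINARIES}
\label{secprel}

This section recalls the setting of \cite{Lopez2022} and defines the two integers that are compared in (\ref{intro}).

\subsection{Persistently excited data}

Consider the system
\begin{equation}
	\dot x(t)=Ax(t)+Bu(t),
	\label{linsys}
\end{equation}
with $x\in\R^n$, $u\in\R^m$ and $n,m\geq1$. Following \cite[Def.~1]{Lopez2022}, data on $[0,NT]$ is \emph{persistently excited of order $L+n$} if, for all $0\leq t<T$, the matrix with the columns
\begin{equation}
	\left[\begin{array}{c}
		u(t+iT)\\ \vdots\\ u(t+(i+L-1)T)\\ x(t+iT)
	\end{array}\right],\quad i=0,\ldots,N-L,
	\label{pecond}
\end{equation}
has full row rank $Lm+n$. We keep the sampling assumption of that paper.

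\begin{assum}
	\label{assumt}
	No two eigenvalues $\lambda,\lambda'$ of $A$ satisfy $T\,\mathrm{Im}(\lambda-\lambda')\in2\pi\mathbb{Z}\setminus\{0\}$.
\end{assum}

\begin{thm}[{\cite[Lemma 1]{Lopez2022}}]
	\label{thmlm}
	Let $(A,B)$ be controllable and satisfy Assumption \ref{assumt}. Suppose that the Hankel matrix of depth $L+n$ of $\mu_0,\ldots,\mu_{N-1}\in\R^m$ has full row rank. Then the input equal to $\mu_i$ on $[iT,(i+1)T)$ yields persistently excited data of order $L+n$ from every initial state.
\end{thm}

By rescaling time, we take $T=1$ from now on.

\subsection{Signal generators}

A \emph{generator of order $r$} is a real triple $(S,C,w_0)$, with $S\in\R^{r\times r}$, that produces the input $u(t)=Ce^{St}w_0\in\R^m$.

\begin{defn}
	\label{defuniv}
	An input is \emph{universal} if, for some $N$, it yields persistently excited data of order $L+n$ for every controllable system (\ref{linsys}) satisfying Assumption \ref{assumt} and every $x(0)$. A generator is \emph{robustly universal} if all triples in a neighborhood of it produce universal inputs. The least order of such a generator is denoted by $r^\star=r^\star(n,m,L)$.
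\end{defn}

The DT analogue of $r^\star$ is $m(L+n)$. Indeed, DT universality is equivalent to full row rank of the input Hankel matrix of depth $L+n$ \cite[Thm.~4]{Shakouri2025}, and for $u_k=CS^kw_0$ this rank is at most $r$. Conversely, it suffices to give each channel $L+n$ geometric sequences, with all ratios distinct.

\begin{rem}
	A small example shows that CT inputs behave differently. Let $n=m=1$, $L=2$ and $u(t)=t^2$. The samples $0,1,4,9,16$ satisfy the hypothesis of Theorem~\ref{thmlm}. However, if $u$ is applied without a hold to $\dot x=2x+u$, then the solution $x(t)=-(2t^2+2t+1)/4$ satisfies $u(t)+u(t+1)+4x(t)=0$ for all $t$.
\end{rem}

\subsection{Odd families of matrices}
\label{subsectop}

Let $\Sph^n$ be the unit sphere in $\R^{n+1}$, and let $\RP^n$ be the projective space obtained by identifying $a$ with $-a$.

\begin{defn}
	For $\ell\geq1$, $g(n,\ell)$ is the least $e\geq0$ for which there is a continuous map $E:\Sph^n\to\R^{(\ell+e)\times\ell}$ with $E(-a)=-E(a)$ and $\mathrm{rank}\,E(a)=\ell$ for all $a$.
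\end{defn}

Such a map embeds $\ell$ copies of the canonical line bundle $\mathcal{L}$ over $\RP^n$ into a trivial bundle, with a complement of rank $e$. Finding $g$ is known as the generalized vector field problem. Multiplication of polynomials shows that $g(n,\ell)\leq n$.

Let $\phi(n)$ be the number of integers $1\leq i\leq n$ congruent to $0$, $1$, $2$ or $4$ modulo $8$. Adams \cite{Adams1962} proved that $\mathcal{L}-1$ has order $2^{\phi(n)}$ in the real $K$-theory of $\RP^n$. The following known facts are used only in Section \ref{secdisc}; see also \cite[Ch.~12]{Shapiro2000}.

\begin{itemize}
	\item[(F1)] $\binom{\ell+i-1}{i}$ is even for $g(n,\ell)<i\leq n$ \cite{Stiefel1941,Hopf1941}.
	\item[(F2)] $g(n,\ell)=0$ if and only if $2^{\phi(n)}$ divides $\ell$. Sufficiency is the Hurwitz--Radon construction, and necessity follows from \cite{Adams1962}.
	\item[(F3)] $2^{\phi(n)}$ divides $2^{i-1}\binom{\ell+i-1}{i}$ for all $i>g(n,\ell)$. This is Atiyah's criterion \cite{Atiyah1962} applied to the complement.
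	\item[(F4)] If $n\neq1,3,7$, $\ell>n$ and $\ell\equiv n+1$ modulo $2^{\phi(n)}$, then $n+g(n,\ell)$ is the least dimension of a Euclidean space in which $\RP^n$ can be immersed. This follows from Hirsch's theorem \cite{Hirsch1959}, since the complements are then the representatives of the stable normal bundle.
\end{itemize}

\section{THE LEAST ORDER OF A UNIVERSAL GENERATOR}
\label{secmain}

Throughout this section, $L\geq2$. We first translate universality into an interpolation property. We then construct one input that needs no further modes, and finally use copies of it to approximate an arbitrary odd family.

\subsection{Universality as an interpolation property}

If $S$ has distinct eigenvalues, the input has the form
\begin{equation}
	u(t)=\sum_{j=1}^r v_je^{s_jt}.
	\label{input}
\end{equation}
We call a list of pairs $(s_j,v_j)\in\mathbb{C}\times\mathbb{C}^m$, $j=1,\ldots,r$, closed under conjugation, a \emph{configuration} with $r$ rows and $m$ channels. The numbers $s_j$ are its \emph{nodes}, and they may be repeated. The configuration is \emph{real} if all pairs are real.

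We identify $\R^{n+1}$ with the real polynomials of degree at most $n$. For such a polynomial $a\neq0$, define the real space
\begin{equation*}
	\Fs_a:=\mathrm{span}\big\{1,s,\ldots,s^n,\;a(s)e^{s},\ldots,a(s)e^{(L-1)s}\big\}.
\end{equation*}
It has dimension $L+n$, and each $\psi\in\Fs_a^m$ is uniquely written as
\begin{equation}
	\psi(s)=q(s)+a(s)\eta(e^s),\quad \eta(z)=\sum_{l=1}^{L-1}\eta_lz^l,
	\label{psi}
\end{equation}
where $q(s)=\sum_{i=0}^nq_is^i$ and $q_i,\eta_l\in\R^m$.

\begin{defn}
	A configuration is \emph{nonsingular} if the map
	\begin{equation*}
		M(a):\ \psi\in\Fs_a^m\ \mapsto\ \big(v_j^\top\psi(s_j)\big)_{j=1}^r
	\end{equation*}
	is injective for every $a\neq0$. It is \emph{square} if $r=m(L+n)$.
\end{defn}

It is enough to test $a$ and $(q,\eta)$ on unit spheres, so nonsingularity is an open condition. It is also preserved when all nodes are translated by $c\in\R$, because $\psi\in\Fs_a$ implies $\psi(\cdot+c)\in\Fs_{a(\cdot+c)}$.

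\begin{lem}
	\label{lemsuff}
	If a real configuration with distinct nodes is nonsingular, then (\ref{input}) is universal with $N=r+n+L-1$. Moreover, the existence of any nonsingular real configuration with $r$ rows and $m$ channels implies $r^\star\leq r$.
\end{lem}
\begin{proof}
	Consider a system as in Definition \ref{defuniv}, fix $t$, and suppose that
	\begin{equation}
		\xi^\top x(t+i)+\sum_{l=0}^{L-1}\eta_l^\top u(t+i+l)=0
		\label{relation}
	\end{equation}
	for $i=0,\ldots,r+n-1$. Let $a$ and $\chi$ be the characteristic polynomials of $A$ and $e^A$. In terms of the eigenvalues $\lambda_k$ of $A$, define the entire function
	\begin{equation*}
		\rho(s):=\frac{\chi(e^s)}{a(s)}=\prod_{k=1}^n\frac{e^s-e^{\lambda_k}}{s-\lambda_k}.
	\end{equation*}
	A real zero of $\rho$ requires $\mathrm{Im}\,\lambda_k\in2\pi\mathbb{Z}\setminus\{0\}$ for some $k$. This is excluded by Assumption \ref{assumt} for the pair $\lambda_k,\bar\lambda_k$.

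	Consider the polynomial $\chi$ evaluated at the unit time-shift. This operator annihilates $e^{At}$. Hence, it maps
	\begin{equation*}
		\int_0^te^{A(t-\tau)}e^{s\tau}d\tau=(e^{st}I-e^{At})(sI-A)^{-1}
	\end{equation*}
	to $\rho(s)e^{st}\,\mathrm{adj}(sI-A)$. By continuity, the same holds for the integral when $s$ is an eigenvalue. Applying the operator to (\ref{relation}) gives
	\begin{equation*}
		\sum_{j=1}^r\rho(s_j)e^{s_j(t+i)}\,v_j^\top\psi(s_j)=0,\quad i=0,\ldots,r-1,
	\end{equation*}
	where $\psi$ is as in (\ref{psi}) with
	\begin{equation*}
		q(s)^\top=\xi^\top\mathrm{adj}(sI-A)B+a(s)\eta_0^\top.
	\end{equation*}
	The numbers $e^{s_j}$ are distinct and $\rho(s_j)\neq0$, so this Vandermonde system yields $M(a)\psi=0$. Thus, $q=0$ and $\eta_1=\cdots=\eta_{L-1}=0$. The coefficient of $s^n$ in $q$ is $\eta_0$, so $\eta_0=0$. Then $\xi^\top(sI-A)^{-1}B=0$, and controllability gives $\xi=0$.

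	For the second claim, perturb the nodes to make them distinct. Take $S=\mathrm{diag}(s_j)$, $C=[v_1\ \cdots\ v_r]$ and $w_0=[1\ \cdots\ 1]^\top$. Every nearby triple has distinct real eigenvalues and gives a nearby configuration, which is nonsingular.
\end{proof}

The converse needs more care. A polynomial $a$ for which $M(a)$ is singular may have degree below $n$ or violate Assumption~\ref{assumt}, and then it need not come from an admissible system. The next lemma shows that this matters only on a null set.

\begin{lem}
	\label{lemnec}
	Fix $r$, and fix which rows are real and which form conjugate pairs. Almost every such configuration has the following property. If it is singular, then there are a controllable system satisfying Assumption \ref{assumt} and an initial state for which (\ref{pecond}), under the input (\ref{input}), fails to have full row rank for all $N$ and $t$.
\end{lem}
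\begin{proof}
	We first treat $e^{s_j}$ as an independent variable $z_j$. Let $\mathcal{P}$ be the set of points $p=(s_j,z_j,v_j)_{j=1}^r$ with the given conjugation pattern, distinct $s_j$, distinct nonzero $z_j$, and nonzero $v_j$. It is an open semialgebraic subset of a real vector space. A \emph{solution} for $p$ is a real triple $(a,q,\eta)$ with $a\neq0$, $(q,\eta)\neq0$ and
	\begin{equation*}
		F_j:=v_j^\top\big(q(s_j)+a(s_j)\eta(z_j)\big)=0,\quad j=1,\ldots,r.
	\end{equation*}

	\textit{Step 1: $a$ can be perturbed}. Let $(a,q,\eta)$ be a solution for $p$, and fix a neighborhood of $p$. We claim that every $\tilde a$ close enough to $a$ is part of a solution for some point of this neighborhood with the same nodes $s_j$.

	This is clear if $\eta=0$. Otherwise, let $\mathcal{J}_1$ contain the indices with $a(s_j)=0$, and let $\mathcal{J}_2$ contain the remaining indices at which the derivative $\eta'(z_j)$ is zero. Then $|\mathcal{J}_1|\leq n$ and $|\mathcal{J}_2|\leq L-2$. By interpolation, first in $q$ and then in $\eta$, the values $F_j$ for $j\in\mathcal{J}_1\cup\mathcal{J}_2$ can be varied arbitrarily, subject to conjugate symmetry.

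	Now take any other index $j$. If $q(s_j)+a(s_j)\eta(z_j)\neq0$, then $\partial F_j/\partial v_j\neq0$. If not, then $F_j=0$ for every $v_j$, and an arbitrarily small change of $v_j$ gives
	\begin{equation*}
		\partial F_j/\partial z_j=a(s_j)v_j^\top\eta'(z_j)\neq0.
	\end{equation*}
	The variables $(z_j,v_j)$ affect only $F_j$ and its conjugate. Therefore, the derivative of $(F_j)_j$ with respect to $(q,\eta,z,v)$ is onto the space of conjugate symmetric vectors. The implicit function theorem proves the claim.

	\textit{Step 2: the exceptional set}. Let $\Omega_0\subset\mathcal{P}$ consist of the points that have a solution with $\deg a=n$. For $k\geq1$, define $\Omega_k$ by requiring in addition that the roots of $a$ have modulus less than $k$, differ from all $s_j$, and satisfy the condition in Assumption \ref{assumt}. By the Tarski--Seidenberg theorem, each $\Omega_k$ is semialgebraic. Thus, $\overline{\Omega}_k\setminus\Omega_k$ is semialgebraic with empty interior, and lies in the zero set of a nonzero polynomial \cite[Ch.~2]{Bochnak1998}.

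	Distinct exponentials are linearly independent over the polynomials. Hence, substituting $z_j=e^{s_j}$ turns a nonzero polynomial into a nonzero analytic function of $(s_j,v_j)_j$. For almost every configuration, the point $p=(s_j,e^{s_j},v_j)_j$ therefore belongs to $\mathcal{P}$ and avoids $\overline{\Omega}_k\setminus\Omega_k$ for all $k\geq0$.

	Suppose that such a configuration is singular. Step 1 gives $p\in\overline{\Omega}_0$, so $p\in\Omega_0$. The polynomials whose roots avoid the nodes and satisfy Assumption \ref{assumt} are dense. Applying Step 1 to a solution with $\deg a=n$ thus gives $p\in\overline{\Omega}_k$ for some $k\geq1$, and so $p\in\Omega_k$.

	\textit{Step 3: the system}. For the corresponding solution, take a minimal realization
	\begin{equation*}
		q(s)^\top/a(s)=\xi^\top(sI-A)^{-1}B+\eta_0^\top.
	\end{equation*}
	Its order is at most $n$, and its eigenvalues are roots of $a$. If necessary, append decoupled states with new distinct real eigenvalues outside the nodes and with nonzero input rows, and pad $\xi$ with zeros. This preserves controllability. It also preserves Assumption \ref{assumt}, which already excludes $\mathrm{Im}\,\lambda\in2\pi\mathbb{Z}\setminus\{0\}$.

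	The real signal $x(t)=\sum_j(s_jI-A)^{-1}Bv_je^{s_jt}$ solves (\ref{linsys}), and
	\begin{equation*}
		\xi^\top x(t)+\sum_{l=0}^{L-1}\eta_l^\top u(t+l)=\sum_{j=1}^r\frac{F_j}{a(s_j)}e^{s_jt}=0
	\end{equation*}
	for all $t$. Since $(q,\eta)\neq0$, this relation is nontrivial.
\end{proof}

A first upper bound follows from a dimension argument of the kind used in \cite{Sontag2002}.

\begin{lem}
	\label{lemgen}
	For every $m$, there is a nonsingular real configuration with $m$ channels and $m(L+n)+n$ rows.
\end{lem}
\begin{proof}
	Start with the real algebraic set $\Sph^n\times\Sph^{m(L+n)-1}$ of normalized pairs $(a,(q,\eta))$. Pick one point in each irreducible component of the current set. The finitely many corresponding functions $\psi$ are analytic and nonzero, so some real $(s,v)$ satisfies $v^\top\psi(s)\neq0$ for all of them. Imposing the equation $v^\top\psi(s)=0$, which is polynomial in $(a,q,\eta)$, lowers the dimension. After $m(L+n)+n$ steps, the set is empty.
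\end{proof}

\subsection{An input that needs no further modes}

We now construct a nonsingular square configuration for one value of $m$. It has a group of nodes at the origin and a second group far to the right. The second group alone loses rank whenever $a$ vanishes at one of its nodes. The first group will repair this through a coupling matrix that has no real eigenvalues.

\begin{lem}
	\label{lembase}
	There are an integer $\nu$ and a $\nu\times\nu$ real polynomial matrix $D(s)$, monic of degree $n+1$, with the following properties. Identify $\R[s]^\nu/D\R[s]^\nu$ with the vector polynomials of degree at most $n$. Let $S_0$ be multiplication by $s$ on this space, and let $V_0$ be the inclusion of the constant vectors. Define $\Gamma(a)\in\R^{\nu\times\nu}$ by letting $\Gamma(a)y$ be the coefficient of $s^n$ in $a(S_0)e^{S_0}V_0y$. Then $S_0$ is nilpotent, and $\Gamma(a)$ has no real eigenvalue if $a\neq0$ and $\deg a<n$.
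\end{lem}
\begin{proof}
	Write $\langle f\rangle$ for the Taylor coefficient of $s^{2n+1}$ in $f(s)e^s$. We first show that the matrix
	\begin{equation}
		\big[\langle s^{k+i}\rangle\big]_{k=0,\ldots,n-1;\ i=1,\ldots,n}
		\label{pade}
	\end{equation}
	is invertible. A kernel vector $(f_i)$ satisfies $\sum_if_i/(j-i)!=0$ for $j=n+2,\ldots,2n+1$. Hence, the polynomial $\sum_{i=1}^nf_i\,j(j-1)\cdots(j-i+1)$ in $j$ vanishes at these $n$ points and at $j=0$. Its degree is at most $n$, so all $f_i$ are zero.

	Consequently, there is a polynomial $b$ with $\deg b\leq n$, $b(0)=1$ and $\langle ab\rangle=0$ whenever $\deg a<n$. Next, we seek a monic polynomial $d$ of degree $n+1$ and a polynomial $c$ of degree at most $n$ such that
	\begin{equation}
		d^2+\delta^2\sum_{i=1}^ns^{2i}-bc=s^{2n+2}.
		\label{quad}
	\end{equation}
	For $\delta=0$, a solution is $d=s^{n+1}$, $c=0$. The linearization at this solution is $(\tilde d,\tilde c)\mapsto2s^{n+1}\tilde d-b\tilde c$, where $\tilde d$ and $\tilde c$ have degree at most $n$. It is injective because $b(0)\neq0$, and is therefore onto the polynomials of degree at most $2n+1$. By the implicit function theorem, (\ref{quad}) is solvable for some $\delta>0$.

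	Take real matrices $J_1,\ldots,J_n$ with $J_i^2=-I$ and $J_iJ_k=-J_kJ_i$ for $i\neq k$. These are the generators of a real Clifford algebra, and they exist in size $2^n$. Put $P(s)=\delta\sum_{i=1}^ns^iJ_i$ and
	\begin{align*}
		D&=\left[\begin{array}{cc}dI+P&bI\\cI&dI-P\end{array}\right],\\
		\tilde D&=\left[\begin{array}{cc}dI-P&-bI\\-cI&dI+P\end{array}\right].
	\end{align*}
	By (\ref{quad}), $D\tilde D=\tilde DD=s^{2n+2}I$, so $S_0^{2n+2}=0$.

	Let $f$ be a vector polynomial. Since $D$ is monic, the coefficient of $s^n$ in the remainder of $f$ equals the coefficient of $s^{-1}$ in $D^{-1}f=s^{-2n-2}\tilde Df$. Truncating the series of $e^s$ after degree $2n+1$, we obtain $\Gamma(a)=\langle a\tilde D\rangle$. If $\deg a<n$, this matrix is block triangular, with eigenvalues
	\begin{equation*}
		\langle ad\rangle\pm\mathrm{i}\,\delta\Big(\sum_{i=1}^n\langle as^i\rangle^2\Big)^{1/2}.
	\end{equation*}
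	They are nonreal for $a\neq0$ because (\ref{pade}) is invertible.
\end{proof}

\begin{lem}
	\label{lemblock}
	For all $n\geq1$ and $L\geq2$, there is a nonsingular square real configuration with $m_b:=n\nu$ channels.
\end{lem}
\begin{proof}
	\textit{Step 1: the second group of nodes}. Choose $L-1$ orthonormal bases of $\R^n$ such that any $n$ of their vectors are linearly independent. A generic choice works, since each such requirement is a nontrivial analytic condition on the connected manifold $SO(n)^{L-1}$. Denote the vectors by $y_j$, $j=1,\ldots,n(L-1)$, and let $k(j)\in\{1,\ldots,L-1\}$ be the number of the basis that contains $y_j$.

	Given numbers $z_j$, consider the map that sends an $\R^n$-valued polynomial $\theta$ of degree at most $L-2$ to the vector with entries $\zeta_j=y_j^\top\theta(z_j)$. When this map is invertible, define a matrix $\Pi$ by $(\Pi\zeta)_j=y_j^\top\theta(0)$.

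	For $z_j=k(j)$, the map is invertible, and Lagrange interpolation gives $\theta(0)=\sum_j\omega_j\zeta_jy_j$ with nonzero real weights $\omega_j$. With $W=\mathrm{diag}(\omega_j)$, the matrix $W\Pi$ is then the Gram matrix of the vectors $\omega_jy_j$. Its principal submatrices of size at most $n$ are positive definite.

	By Lemma \ref{lembase} and compactness, there is $\kappa>0$ such that $|\mathrm{Im}\,\mu|\geq\kappa|\mu|>0$ for all eigenvalues $\mu$ of all $\Gamma(a)$ with $a\in\Sph^n$, $\deg a<n$. Fix \emph{distinct} positive $z_j$, so close to $k(j)$ that $\Pi$ is defined and
	\begin{equation*}
		|\mathrm{Im}(\zeta^*W\Pi\zeta)|<\kappa\,|\zeta^*W\Pi\zeta|
	\end{equation*}
	for every complex $\zeta\neq0$ with at most $n$ nonzero entries. For these $\mu$ and $\zeta$, the number $\mu\,\zeta^*W\Pi\zeta$ is not real.

	Let $\Pi_{\mathcal I}$ be a principal submatrix of $\Pi$ with $1\leq|\mathcal I|\leq n$, and let $\Delta$ be real and diagonal. Then $\Delta-\mu\Pi_{\mathcal I}$ is invertible, since $\zeta^*W_{\mathcal I}\Delta\zeta$ is always real. Triangularizing $\Gamma(a)$, we conclude that
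	\begin{equation}
		\det\big(\Delta\otimes I_\nu-\Pi_{\mathcal I}\otimes\Gamma(a)\big)\neq0
		\label{key}
	\end{equation}
	for all $a\in\Sph^n$ with $\deg a<n$.

	\textit{Step 2: joining the two groups}. For $\Lambda>0$, let $\sigma_j=\Lambda+\log z_j$. Let $S$ be block diagonal with the blocks $I_n\otimes S_0$ and $\sigma_jI_\nu$. Let $V$ be the stack of $I_n\otimes V_0$ and the matrices $y_j^\top\otimes I_\nu$. Then $S$ has size $m_b(L+n)$. We claim that, for large $\Lambda$ and all $a\in\Sph^n$, the equation
	\begin{equation}
		\sum_{i=0}^nS^iVq_i+a(S)\sum_{l=1}^{L-1}e^{lS}V\eta_l=0
		\label{matform}
	\end{equation}
	implies $(q,\eta)=0$.

	Suppose instead that nonzero solutions exist along a sequence $\Lambda\to\infty$. Put
	\begin{equation*}
		\theta(z)=\sum_{l=1}^{L-1}\eta_l(e^\Lambda z)^{l-1},\quad \zeta_j=(y_j^\top\otimes I_\nu)\theta(z_j).
	\end{equation*}
	The first block of (\ref{matform}) expresses $q$ linearly in terms of $\eta$, so $\theta\neq0$. Normalize the coefficient vector of $\theta$ to unit length. Then $\eta_1=\theta(0)$ and $\eta_l=O(e^{-\Lambda})$ for $l\geq2$. The first block gives $q=O(1)$ and
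	\begin{equation*}
		q_n=-(I_n\otimes\Gamma(a))\theta(0)+O(e^{-\Lambda}).
	\end{equation*}
	The other blocks read
	\begin{equation*}
		(y_j^\top\otimes I_\nu)q(\sigma_j)+a(\sigma_j)e^\Lambda z_j\zeta_j=0.
	\end{equation*}
	Dividing by $\Lambda^n$ and writing $\Delta_j=\Lambda^{-n}e^\Lambda z_ja(\sigma_j)$, we get
	\begin{equation}
		\Delta_j\zeta_j=\big((\Pi\otimes\Gamma(a))\zeta\big)_j+O(1/\Lambda).
		\label{limit}
	\end{equation}

	Pass to a subsequence on which $a\to\hat a\in\Sph^n$, $\zeta\to\hat\zeta\neq0$ and $\Delta_j\to\hat\Delta_j\in[-\infty,\infty]$. Let $\mathcal I$ be the set of indices with $\hat\Delta_j$ finite. The right-hand side of (\ref{limit}) is bounded, so $\hat\zeta_j=0$ outside $\mathcal I$. In particular, $\mathcal I$ is nonempty. Since $\Lambda^{-n}a(\sigma_j)$ tends to the coefficient of $s^n$ in $\hat a$, this implies $\deg\hat a<n$.

	Moreover, $|\mathcal I|\leq n$. Otherwise, the polynomial $a(\Lambda+\cdot)$ would be $O(\Lambda^ne^{-\Lambda})$ at $n+1$ fixed distinct points $\log z_j$. This would give $a=O(\Lambda^{2n}e^{-\Lambda})$, although $a\in\Sph^n$. Taking the limit of (\ref{limit}) for $j\in\mathcal I$ now contradicts (\ref{key}), which proves the claim.

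	\textit{Step 3: diagonalization}. Fix such a $\Lambda$. By compactness, the claim persists under small changes of $S$. Since $S$ has real spectrum, we may perturb it to have distinct real eigenvalues $s_j$. In an eigenbasis, let $v_j^\top$ be the rows of $V$. Then (\ref{matform}) becomes $v_j^\top\psi(s_j)=0$ for all $j$, so this configuration is nonsingular.
\end{proof}

We refer to the configuration in Lemma \ref{lemblock} as the \emph{block}.

\subsection{From odd families to inputs}

Each row of a configuration can combine different channels, but only at a single node. We overcome this restriction with auxiliary channels that carry a value from one node to another. Forming sums and products by enlarging a linear system is a classical device \cite{Higman1940}. Here, the enlargement must itself be a configuration and must be invertible for every $a$, which is why the block is needed.

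\begin{defn}
	Let $\sigma,\tau\in\R$. A \emph{link from $\tau$ to $\sigma$} consists of a nonsingular square real configuration whose number of channels is a multiple of $m_b$, a real vector $\beta$ supported on its rows with node $\tau$, and a real vector $c$ indexed by its channels. Its \emph{gain} is
	\begin{equation*}
		f(a)=c^\top\psi_a(\sigma),\quad\text{where }\psi_a=M(a)^{-1}\beta.
	\end{equation*}
	The set of all such gains is denoted by $\Gs(\sigma,\tau)$.
\end{defn}

Since $\Fs_{-a}=\Fs_a$, gains are continuous functions on $\RP^n$.

\begin{lem}
	\label{lemdense}
	For all $\sigma,\tau\in\R$, the set $\Gs(\sigma,\tau)$ is dense in the continuous real functions on $\RP^n$, in the uniform norm.
\end{lem}
\begin{proof}
	\textit{Sums and products}. Placing two links on disjoint channels adds their gains, and scaling $c$ scales a gain. Thus, $\Gs(\sigma,\tau)$ is a vector space.

	Next, take a link from $\tau'$ to $\tau$ with channels $\psi^1$ and vectors $\beta^1,c^1$. Take a second link from $\tau$ to $\sigma$ with $\psi^2,\beta^2,c^2$. Keep the rows of the first link, and replace row $j$ of the second by
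	\begin{equation}
		v_j^\top\psi^2(s_j)-\beta^2_j\,(c^1)^\top\psi^1(s_j).
		\label{series}
	\end{equation}
	This is again a row at the node $s_j$, and $\beta_j^2\neq0$ only if $s_j=\tau$. The resulting square configuration is block triangular, and hence nonsingular. With $\beta=(\beta^1,0)$ and $c=(0,c^2)$, its gain is the product of the two gains. Therefore,
	\begin{equation}
		\Gs(\sigma,\tau)\,\Gs(\tau,\tau')\subset\Gs(\sigma,\tau').
		\label{prod}
	\end{equation}

	\textit{Positive gains}. Translate the block so that its first node is $\tau$. Let $\beta$ be the first unit vector and $c=v_1$. The gain depends continuously on $(\sigma,\tau,a)$ and equals $1$ when $\sigma=\tau$. On any compact interval, it is thus positive for all $a$ whenever $|\sigma-\tau|$ is small enough. By (\ref{prod}) and subdivision, every $\Gs(\sigma,\tau)$ contains an everywhere positive function. Also, $\Gs(\sigma,\sigma)$ is an algebra that contains the constants.

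	\textit{Separation of points}. Suppose that $a,\tilde a\in\Sph^n$ satisfy $f(a)=f(\tilde a)$ for all $f\in\Gs(\sigma,\sigma)$. For each $s\in\R$, choose a positive $k_s\in\Gs(\sigma,s)$ and set $h(s)=k_s(a)/k_s(\tilde a)>0$. By (\ref{prod}),
	\begin{equation}
		f(\tilde a)=h(s)f(a)\quad\text{for all }f\in\Gs(s,\sigma).
		\label{gauge}
	\end{equation}

	For the block, and for $b\in\Sph^n$, let $\psi_b^j$ be the preimage under $M(b)$ of the $j$th unit vector. Any $\psi\in\Fs_a^{m_b}$ can be written as $\sum_j\alpha_j\psi_a^j$. Using positive gains, choose $f_j\in\Gs(s_j,\sigma)$ with $f_j(a)=\alpha_j$. For every $s$, each component of
	\begin{equation*}
		b\ \mapsto\ \sum_jf_j(b)\,\psi_b^j(s)
	\end{equation*}
	belongs to $\Gs(s,\sigma)$. Hence, (\ref{gauge}) gives $h\psi=\sum_jf_j(\tilde a)\psi^j_{\tilde a}$. This shows that $h\Fs_a\subset\Fs_{\tilde a}$.

	In particular, $h$ and $sh$ both lie in $\Fs_{\tilde a}$. In each of them, the polynomial coefficient of $e^{ls}$, $l\geq1$, must be a constant multiple of $\tilde a$. These coefficients therefore vanish, and $h$ is a polynomial. From $s^nh\in\Fs_{\tilde a}$, it is a nonzero constant. Finally, $a(s)e^s\in\Fs_{\tilde a}$ gives $\tilde a=\pm a$.

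	By the Stone--Weierstrass theorem, $\Gs(\sigma,\sigma)$ is dense. Multiplying it by a positive element of $\Gs(\sigma,\tau)$ completes the proof.
\end{proof}

\begin{lem}
	\label{lemreal}
	Let $m\geq1$ and $e=g(n,m(L-1))$. For all sufficiently large integers $k$, there is a nonsingular real configuration with $m'=m+km_b$ channels and $m'(L+n)+e$ rows.
\end{lem}
\begin{proof}
	Let $E$ be an odd family that attains $e$. In the coordinates (\ref{psi}), with $\eta$ regarded as its coefficient vector, define
	\begin{equation*}
		\Psi(a):\Fs_a^m\to\R^{m(L+n)+e},\quad\psi\mapsto\big(q,\,E(a)\eta\big).
	\end{equation*}
	This map is injective for every $a\in\Sph^n$. By Lemma \ref{lemgen} for one channel, there are finitely many real points $\tau_i$ such that the evaluation map $Y(a):\psi\mapsto(\psi(\tau_i))_i$ is also injective for every $a$.

	Let $K(a)=\Psi(a)Y(a)^\dagger$, where $\dagger$ is the Moore--Penrose inverse. Then $K$ is continuous and $K(a)Y(a)=\Psi(a)$. Replacing $a$ by $-a$ multiplies both $\Psi(a)$ and $Y(a)$ on the right by $\mathrm{diag}(I,-I)$, so $K(-a)=K(a)$.

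	Each column of $K$ corresponds to a point $\tau_i$ and a scalar channel $\psi_l$. By Lemma \ref{lemdense}, we can replace every entry of that column by a gain in $\Gs(0,\tau_i)$, so accurately that the new matrix $\hat K$ keeps $\hat K(a)Y(a)$ injective on $\Sph^n$. Take one link for each entry.

	We now form a configuration whose channels are those of $\psi$ together with those of all these links. It has two kinds of rows.
	\begin{itemize}
		\item Each link keeps its rows. As in (\ref{series}), the term $\beta_j\psi_l(s_j)$ is subtracted from its row $j$, where $\psi_l$ is the channel of its column.
		\item For each row of $\hat K$, one row at the node $0$ is added. It is the sum of the outputs $c^\top\psi^{\mathrm{link}}(0)$ of the links in that row.
	\end{itemize}
	Since links are square, the number of rows exceeds $L+n$ times the number of channels by exactly $e$.

	Suppose that all rows vanish. The rows of the first kind force $\psi^{\mathrm{link}}=\psi_l(\tau_i)M^{\mathrm{link}}(a)^{-1}\beta$ for each link. The rows of the second kind then state that $\hat K(a)Y(a)\psi=0$. Thus, $\psi=0$, and all link channels vanish as well. This proves the result for one value of $k$. Adding copies of the block on new channels gives every larger value.
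\end{proof}

We can now state the main result.

\begin{thm}
	\label{thmmain}
	Let $n,m\geq1$, $L\geq2$ and $\ell=m(L-1)$. The least order of a robustly universal generator satisfies
	\begin{equation}
		m(L+n)+g(n,\ell)\;\leq\; r^\star\;\leq\; m(L+n)+n.
		\label{bounds}
	\end{equation}
	Moreover, there is an integer $m_0(n,L)$ such that
	\begin{equation}
		r^\star=m(L+n)+g(n,\ell)\quad\text{for all }m\geq m_0(n,L).
		\label{exact}
	\end{equation}
	The order $r$ in the upper bound of (\ref{bounds}), and that in (\ref{exact}), are achieved by sums of $r$ decaying real exponentials, using $N=r+n+L-1$ segments.
\end{thm}
\begin{proof}
	\textit{Lower bound}. Take a robustly universal generator of order $r$. After a small perturbation, it has the form (\ref{input}) with distinct $s_j$ and nonzero $v_j$. Every nearby configuration with the same conjugation pattern is obtained by slightly changing the eigenvalues of $S$ and the matrix $C$, and is therefore universal. By Lemma \ref{lemnec}, one of these configurations is nonsingular.

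	Its map $M(a)$ takes values in the conjugate symmetric vectors, which form a real space of dimension $r$. The restriction of $M(a)$ to $\eta=0$ is injective and does not depend on $a$. Pass to the quotient by its image, which has dimension $m(n+1)$. What remains is a map $\eta\mapsto E(a)\eta$ from $\R^\ell$ to $\R^{r-m(n+1)}$ that is injective for all $a\neq0$. It is linear in $a$, hence continuous and odd. Thus, $r-m(n+1)\geq\ell+g(n,\ell)$.

	\textit{Upper bound}. This follows from Lemmas \ref{lemsuff} and \ref{lemgen}.

	\textit{Equality}. Write $e(m)=g(n,m(L-1))$. Lemmas \ref{lemsuff} and \ref{lemblock}, together with the lower bound, give $e(m_b)=0$. Block diagonal sums of odd families then show that $e(m+m_b)\leq e(m)$. On each residue class modulo $m_b$, the nonnegative integer $e(m)$ is therefore constant from some $m_1$ on. Lemma \ref{lemreal} applied to $m_1$, followed by Lemma \ref{lemsuff}, gives $r^\star\leq m(L+n)+e(m)$ for all large $m$ in that class. There are finitely many classes, so (\ref{exact}) follows.

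	Finally, the nodes can be made negative by a translation, and the value of $N$ is given by Lemma \ref{lemsuff}.
\end{proof}

\section{DISCUSSION}
\label{secdisc}

\subsection{On the number of further modes}

Combining Theorem \ref{thmmain} with Section \ref{subsectop} gives explicit statements.

\begin{cor}
	Let $L\geq2$, $\ell=m(L-1)$ and $e^\star=r^\star-m(L+n)$.
	\begin{itemize}
		\item[(i)] If $\binom{\ell+n-1}{n}$ is odd, then $e^\star=n$. In particular, $r^\star(n,1,2)=2n+2$, whereas the DT value is $n+2$.
		\item[(ii)] For all $m$, $e^\star\geq(n-1)/2-\log_2(\ell+n)$.
		\item[(iii)] If $e^\star=0$, then $2^{\phi(n)}$ divides $\ell$. For $m\geq m_0(n,L)$, the converse also holds.
		\item[(iv)] Let $L=2$, $n\neq1,3,7$, and let $m\equiv n+1$ modulo $2^{\phi(n)}$ be sufficiently large. Then $n+e^\star$ is the least dimension of a Euclidean space in which $\RP^n$ can be immersed.
	\end{itemize}
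\end{cor}
\begin{proof}
	Items (i), (iii) and (iv) follow from Theorem \ref{thmmain} and (F1), (F2) and (F4), respectively. For (ii), write $g=g(n,\ell)$ and take $i=g+1$ in (F3). A prime power that divides a nonzero binomial coefficient is at most its upper entry. Hence, $2^{\phi(n)}\leq2^g(\ell+g)$. It remains to use $g\leq n$ and $\phi(n)\geq(n-1)/2$.
\end{proof}

To obtain the example in the introduction, let $n=4$ and $\ell\equiv j$ modulo $8$, with $1\leq j\leq8$. Fact (F1) gives $g\geq\min\{4,8-j\}$. The reverse inequality follows from $g\leq4$, and from deleting $8-j$ columns of a square family provided by (F2).

\subsection{On the role of the depth}

For $L=1$, the space $\Fs_a$ does not depend on $a$, and the arguments of Lemmas \ref{lemsuff} and \ref{lemnec} give $r^\star=m(n+1)$. The obstruction therefore concerns the general excitation result in Theorem \ref{thmlm}, and does not affect the depth-one representation in \cite[Thm.~2]{Lopez2022}.

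It is also absent when derivatives are stacked, as in \cite{Rapisarda2023}. In that case, $q(s)+a(s)\eta(s)$ is a polynomial of degree below $L+n$, whatever the system. The same happens in discrete time. In (\ref{psi}), by contrast, the system acts through $s$ while the Hankel matrix acts through $e^s$, so $\Fs_a$ retains the characteristic polynomial.

\subsection{On robustness}

The lower bound in (\ref{bounds}) can fail for exactly tuned generators. Let $n=m=1$ and $L=2$, so that $r^\star=4$. Take as nodes the real root and one conjugate pair of nonreal roots of $e^s=-s$, with all $v_j=1$. The numbers $e^{s_j}$ are distinct, and $\rho(s_j)\neq0$ for every real scalar $A$.

At these three nodes, $\psi$ agrees with the polynomial $q(s)-\eta_1sa(s)$, of degree at most two. For monic $a$ of degree one, it vanishes at all of them only if $\eta_1=0$ and $q=0$. The proof of Lemma \ref{lemsuff} thus shows that this input of order three is universal. By Lemma \ref{lemnec}, universal configurations below the bound always form a null set.

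\subsection{Practical considerations}

The systems in Lemma \ref{lemnec} satisfy a linear relation at all times, so a longer experiment cannot make up for the missing modes. These systems may be unstable, however, and prior knowledge about the system may lower the required order. The bound concerns the order of a linear generator. It makes no claim about the length of experiments with other inputs.

The threshold $m_0(n,L)$ comes from an approximation argument, and we have no explicit estimate for it. We also make no claim about the conditioning of the resulting data. If $n$ further modes are acceptable, the much simpler inputs of Lemma \ref{lemgen} can be used.

\section{CONCLUSIONS}
\label{secconc}

We studied how far the piecewise constant inputs of Lopez and M\"uller can be replaced by outputs of linear signal generators. At depth $L\geq2$, a robustly universal generator needs at least $g(n,m(L-1))$ more modes than in discrete time, and $n$ more always suffice. The lower bound is exact for all sufficiently large $m$, and for every $m$ such that $\binom{m(L-1)+n-1}{n}$ is odd.

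The exact order for the remaining values of $m$ is open. Further questions are the corresponding order for stable systems, and the cost of requiring well-conditioned data matrices.

\end{document}
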